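# A SHORT PROOF OF VAARMANN'S THEOREMS ON LEVENBERG–MARQUARDT-TYPE METHODS

Claude

*Autonomous unpublished manuscript*

Let $F$ act from a Hilbert space $H_1$ to a Hilbert space $H_2$ and have a Fréchet derivative with closed range. To solve the normal equation

$$[F'(x)]^*F(x)=0 \tag{1}$$

without inverting any operator, Vaarmann [1] chose numbers $\alpha_k>0$, an integer $q\ge2$ and a bounded operator $D_0$, and studied the process

$$J_k=F'(x_k),\qquad B_k=J_k^*J_k,\qquad M_k=B_k+\alpha_kI,$$

$$x_{k+1}=x_k-D_kJ_k^*F(x_k),\qquad D_{k+1}=D_k\,\varphi(I-M_{k+1}D_k), \tag{2}$$

where $\varphi(t)=1+t+\dots+t^{q-1}$. (The exponent in this sum is missing from formula (5) of [1].) The update of $D_k$ is the order-$q$ form of Schulz's iteration [2]. Its use inside Newton's method is due to Ulm [3], and related least squares methods appear in [4, 5].

The main result of [1], Theorem 1, gives conditions for linear and superlinear convergence. Its proof, the only one we have found, carries six sequences through an induction. It also relies on the Lipschitz continuity of the projector onto the range of $F'(x)$ and on quoted estimates for regularized pseudoinverses.

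The proof below needs one elementary lemma and an induction on two estimates, and it uses no result from the references. We compare the step with the Gauss–Newton step through the linear equation that it satisfies. This gives a single contraction factor valid for all $k$. That factor is small enough to yield the radius stated in [1], whereas the step estimates made there add up to a larger radius. The same lemma gives Theorem 2 of [1], on quadratic convergence. The hypotheses are those of [1], including two choices of bounds which are made there inside the proofs and here in the statements (Notes 1 and 3).

Treating the step as an inexact solution of a regularized linear system is a familiar idea; see [6]. From [1] we keep the splitting of $F(x_{k+1})$ behind (8), the estimates (4) and (9), the majorants $h\eta^k$ and $b_k$, and the use of Euler's product.

Throughout, $S=\{x:\|x-x_0\|\le\varrho\}$, and we assume that for $x,y\in S$

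$$\|F'(x)-F'(y)\|\le L_1\|x-y\|,\qquad \|F'(x)\|\le K,\qquad \|[F'(x)]^+\|\le C, \tag{3}$$

where $+$ denotes the pseudoinverse. Let $P_k=J_kJ_k^+$ be the orthogonal projector onto the range of $J_k$, and put

$$p_k=\|P_kF(x_k)\|,\qquad \nu_k=\|(P_{k+1}-P_{k+1}P_k)F(x_k)\|,$$

$$E_k=I-M_kD_k,\qquad T_k=I-M_{k+1}D_k,\qquad \omega_k=\|E_k\|/\alpha_k,\qquad l_k=C+\omega_kK.$$

Conditions on $\nu_k$ are imposed only when $x_k,x_{k+1}\in S$. Since $M_{k+1}D_{k+1}=(I-T_k)\varphi(T_k)$, we have

$$E_{k+1}=T_k^q,\qquad \|D_{k+1}\|\le\varphi(\|T_k\|)\,\|D_k\|. \tag{4}$$

Also $\|J_k^*F(x_k)\|=\|J_k^*P_kF(x_k)\|\le Kp_k$. The left side of (1) is continuous, so *if the $x_k$ converge in $S$ and $p_k\to0$, their limit solves* (1).

If $p_0=0$, the sequence $\{x_k\}$ is constant and there is nothing to prove. We therefore assume $p_0>0$, which implies $KC\ge\|P_0\|=1$. In particular,

$$\alpha_kCl_k\le\alpha_kKC^3+\omega_kK^2\qquad\text{whenever }\ \alpha_kKC^3\le1, \tag{5}$$

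because then $\alpha_kC\le 1/(KC^2)\le K$.

**Lemma.** *If $x_k\in S$, then*

$$\|x_{k+1}-x_k\|\le l_kp_k, \tag{6}$$

$$\|P_kF(x_k)+J_k(x_{k+1}-x_k)\|\le\alpha_kCl_kp_k. \tag{7}$$

*If also $x_{k+1}\in S$, then*

$$p_{k+1}\le\nu_k+\alpha_kCl_kp_k+\tfrac12L_1l_k^2p_k^2, \tag{8}$$

$$\|T_k\|\le\|E_k\|+\big(2KL_1l_kp_k+|\alpha_{k+1}-\alpha_k|\big)\|D_k\|. \tag{9}$$

**Proof.** We omit the index $k$ where possible. As $B\ge0$, we have $\|Mz\|^2\ge\|Bz\|^2+\alpha^2\|z\|^2$ for all $z$. Hence $\|M^{-1}\|\le1/\alpha$, and the operator $BM^{-1}=M^{-1}B$ has norm at most 1.

Let $u=J^+F(x_k)$, $g=J^*F(x_k)$ and $v=x_k-x_{k+1}=Dg$. Then

$$\|u\|\le Cp,\qquad \|g\|\le Kp,\qquad Ju=PF(x_k),\qquad Bu=g.$$

The equation $Mv=g-Eg$ gives

$$v=M^{-1}Bu-M^{-1}Eg,\qquad u-v=M^{-1}(\alpha u+Eg).$$

The first identity proves (6). Since $J=(J^+)^*B$, we have $\|JM^{-1}\|\le C$. The second identity therefore gives $\|J(u-v)\|\le C(\alpha C+\|E\|K)p$, which is (7).

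By (3) and the convexity of $S$,

$$F(x_{k+1})=(I-P_k)F(x_k)+J(u-v)+w,\qquad \|w\|\le\tfrac12L_1\|v\|^2.$$

Applying $P_{k+1}$ gives (8). Finally, (9) follows from $T_k=E_k-(M_{k+1}-M_k)D_k$ and $\|B_{k+1}-B_k\|\le2KL_1\|v\|$. ∎

**1.** Let $0<n\le m$ and $\xi,\eta>0$. As in (14)–(17) of [1], let the constants of the first theorem satisfy

$$\mu_0=\max\{\|E_0\|,\eta^q\},\qquad \Omega=\max\{\mu_0/\alpha_0,\ h^q/(n\xi)\},\qquad \lambda=C+\alpha_0C^3+\Omega K,$$

$$\Lambda=(2KL_1\lambda p_0+m)\|D_0\|,\qquad h=\max\{\eta^{q-1},\mu_0\}+\Lambda,$$

$$\delta=mKC^3+\Omega K^2+N+\tfrac12L_1\lambda^2p_0,$$

$$\max\{\|T_0\|,h\eta\}\le\sigma_0\le\eta,\qquad \varphi(\sigma_0)\max\{\delta,\xi\}\le\eta. \tag{10}$$

**Theorem 1.** *In addition to* (3) *and the relations above, suppose that*

1° $\nu_k\le Np_k$;

2° $\eta^q\le\xi$, $\ h^q\le\eta$ *and* $\eta,h,\xi<1$;

3° $n\xi^k\le\alpha_k\le m\xi^k$;

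4° $\delta<1$ *and* $r_1=Cp_0/(1-\delta)\le\varrho$.

1) *Then the iterates* (2) *stay in $S$ and converge to a solution $x^*$ of* (1), *and*

$$\|x_k-x^*\|\le r_1\delta^k\qquad(k\ge0).$$

2) *If moreover $\nu_k\le Gp_k^2$, then $\|x_{k+1}-x^*\|=o(\|x_k-x^*\|)$ and*

$$\|x_k-x^*\|\le r_1\prod_{i=0}^{k-1}\delta_i,\qquad \delta_i=mKC^3\xi^i+\Omega K^2(\eta^q/\xi)^{i-1}+\big(G+\tfrac12L_1\lambda^2\big)p_i.$$

**Proof.** Put

$$l=C+\Omega K\le\lambda,\qquad \tau=mCl+N+\tfrac12L_1\lambda^2p_0.$$

From $KC\ge1$ and $mC^2\le mKC^3\le\delta$ we get

$$\delta-\tau\ge\frac{\Omega K}{C}\,(KC-mC^2)\ge\frac{\Omega K}{C}\,(1-\delta).$$

Consequently

$$\tau\le\delta,\qquad \frac{l}{1-\tau}\le\frac{C}{1-\delta}. \tag{11}$$

We show by induction that for every $k\ge0$

$$x_{k+1}\in S,\qquad p_{k+1}\le\tau p_k,\qquad \|T_k\|\le h\eta^k. \tag{12}$$

Assume (12) for all indices below $k$; for $k=0$ this assumes nothing. We have $\omega_0\le\Omega$, and (4), 2° and 3° give

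$$\omega_j\le\frac{(h\eta^{j-1})^q}{n\xi^j}\le\Omega(\eta^q/\xi)^{j-1}\le\Omega\qquad(1\le j\le k). \tag{13}$$

Thus $l_j\le l$ for $j\le k$. By (6) and (11), $\|x_{k+1}-x_0\|\le lp_0/(1-\tau)\le r_1$, so $x_{k+1}\in S$. Since $p_k\le p_0$, inequality (8) gives $p_{k+1}\le\tau p_k$.

By (10) and the induction hypothesis, $\|T_j\|\le\sigma_0$ for $j<k$. Hence $\|D_k\|\le\varphi(\sigma_0)^k\|D_0\|$. As $p_k\le\delta^kp_0$ and $|\alpha_{k+1}-\alpha_k|\le m\xi^k$, it follows from (9) and (10) that

$$\|T_k\|\le\|E_k\|+\Lambda\eta^k.$$

Here $\|E_0\|\le\mu_0$ and $\|E_1\|\le\sigma_0^q\le\eta^{q-1}\eta$, while for $k\ge2$

$$\|E_k\|\le h^q\eta^{q(k-1)}\le\eta^{1+q(k-1)}\le\eta^{q-1}\eta^k,$$

the last two exponents differing by $(q-1)(k-2)\ge0$. In each case $\|T_k\|\le h\eta^k$, and (12) is proved.

By (6), (11) and (12), the sequence $\{x_k\}$ has a limit $x^*\in S$, and

$$\|x_k-x^*\|\le\sum_{j\ge k}lp_j\le\frac{lp_k}{1-\tau}\le r_1\frac{p_k}{p_0}. \tag{14}$$

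Since $p_k\le\delta^kp_0\to0$, the limit solves (1), and part 1) follows.

Now let $\nu_k\le Gp_k^2$. Then (8) gives

$$p_{k+1}\le\varepsilon_kp_k,\qquad \varepsilon_k=\alpha_kCl_k+\big(G+\tfrac12L_1\lambda^2\big)p_k\to0.$$

By (5), (13) and $\omega_0\le\Omega$, we have $\varepsilon_k\le\delta_k$. The product estimate therefore follows from (14).

Lastly, write $e_k=\|x_k-x^*\|$. By (7), $p_k\le\tau p_k+K(e_k+e_{k+1})$. Together with (14) this gives $e_{k+1}\le c\,\varepsilon_k(e_k+e_{k+1})$ with $c$ independent of $k$. Hence $e_{k+1}\le2c\,\varepsilon_ke_k$ for large $k$. ∎

**Note 1.** In [1], $\sigma_0$ is an upper bound for $\|T_0\|$, and the inequality $h\eta\le\sigma_0$ is not displayed before the theorem. It is imposed in the proof, which sets $\sigma_1=h\eta$, supposes $\sigma_1\le\sigma_0$, and otherwise takes $\sigma_0=h$. Since $\sigma_0$ enters the hypotheses, we have recorded this choice in (10), which covers both alternatives. We make no claim for a smaller $\sigma_0$.

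It is also asserted in [1] that $\delta_i\to0$. This is true if $\eta^q<\xi$, but if $\eta^q=\xi$ then $\delta_i\ge\Omega K^2$. The proof above gives the product estimate with factors $\varepsilon_i\le\delta_i$ which tend to zero in both cases. The first factor may also be replaced by $\delta$, since $p_1\le\delta p_0$.

**Note 2.** The two conditions on $\nu_k$ are hypotheses (12) and (10) of [1]. The existence of a constant $N$, obtained there from a lemma on projectors, can be seen directly:

$$\|P_{k+1}(I-P_k)\|=\|(I-P_k)(J_{k+1}-J_k)J_{k+1}^+\|\le CL_1l_kp_k.$$

We used 1° only after proving $l_k\le\lambda$ and $p_k\le p_0$. So 1° may be omitted if $N=CL_1\lambda\sup_S\|F\|$, and in part 2) also if $N=Gp_0$.

**2.** For quadratic convergence the constants are chosen anew. Let $0<n\le m$, $\mu_0\ge\|E_0\|$, $b_0=\max\{\mu_0,p_0\}$, and

$$\Omega=\max\{\mu_0/(\alpha_0b_0),\ b_0^{q-4}/n\},\qquad \lambda=C+(mC^3+\Omega K)b_0,$$

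$$s_0=mKC^3+\Omega K^2+G+\tfrac12L_1\lambda^2,\qquad s=(2KL_1\lambda+m)\|D_0\|/(1-\delta),$$

$$d=\max\{s_0,(1+s)^q\},\qquad \delta=db_0,\qquad b_{k+1}=db_k^2,\qquad H_k(\delta)=\sum_{i\ge k}\delta^{2^i}.$$

**Theorem 2.** *In addition to* (3) *and these relations, suppose that $\nu_k\le Gp_k^2$, $\ nb_k\le\alpha_k\le mb_k$, $\ q\ge4$, $\ (q-1)(1+s)<d$, $\ \delta<1$ and $\lambda H_0(\delta)/d\le\varrho$. Then the iterates* (2) *stay in $S$ and converge to a solution $x^*$ of* (1), *and*

$$\|x_k-x_0\|\le\lambda H_0(\delta)/d,\qquad \|x_k-x^*\|\le\lambda H_k(\delta)/d.$$

**Proof.** The numbers $b_k=\delta^{2^k}/d$ decrease and are less than 1. In place of (12) we prove

$$x_{k+1}\in S,\qquad p_{k+1}\le b_{k+1},\qquad \|T_k\|\le(1+s)b_k. \tag{15}$$

Assume (15) for all indices below $k$. By (4), $\|E_j\|\le db_{j-1}^q\le b_0^{q-4}b_j^2$ for $1\le j\le k$. Hence for $0\le j\le k$

$$\|E_j\|\le b_j,\qquad \omega_j\le\Omega b_j,\qquad l_j\le\lambda,$$

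the case $j=0$ holding by the choice of the constants. By (6), $\|x_{k+1}-x_0\|\le\lambda H_0(\delta)/d$, so $x_{k+1}\in S$. Since $\alpha_kKC^3\le s_0b_0<1$, inequalities (5) and (8) give $p_{k+1}\le s_0b_k^2\le b_{k+1}$.

For $j<k$ we have $(q-1)\|T_j\|\le db_j=\delta^{2^j}<1$. By (4) and Euler's product,

$$\|D_k\|\le\|D_0\|\prod_{j\ge0}\big(1+\delta^{2^j}\big)=\frac{\|D_0\|}{1-\delta}.$$

Now (9) gives $\|T_k\|\le(1+s)b_k$, which completes the induction. Summing $\|x_{j+1}-x_j\|\le\lambda b_j$ over $j\ge k$ proves convergence and the error bound. The limit solves (1) because $p_k\to0$. ∎

**Note 3.** In [1], $b_k$ first denotes the larger of $p_k$ and an upper bound $\mu_k$ for $\|E_k\|$. The proof there then fixes it by $b_k=db_{k-1}^2$, as we have done. The two descriptions agree on taking $\mu_k=b_k$ for $k\ge1$, which the proof above shows to be admissible.

**3. Conclusion.** With the bounds chosen as in Notes 1 and 3, both theorems of [1] follow from the identities $M_k(x_k-x_{k+1})=(I-E_k)J_k^*F(x_k)$ and $E_{k+1}=T_k^q$ by an induction on $p_k$ and $\|T_k\|$. No perturbation theory of projectors or pseudoinverses is needed. The error in $D_k$ enters (7) with the extra factor $\alpha_k$. This factor gives both the stated radius $r_1$ and superlinear convergence in the boundary case $\eta^q=\xi$.

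## REFERENCES

1. Vaarmann, O., On a class of Levenberg-Marquardt-type methods, ENSV TA Toimet., Füüs. Matem., **29**, No. 3 (1980).
2. Schulz, G., Iterative Berechnung der reziproken Matrix, Z. Angew. Math. Mech., **13**, 57–59 (1933).
3. Ulm, S., On iterative methods with successive approximation of the inverse operator (in Russian), ENSV TA Toimet., Füüs. Matem., **16**, No. 4, 403–411 (1967).
4. Vaarmann, O., Certain iterative methods for the nonlinear least squares problem, ENSV TA Toimet., Füüs. Matem., **27**, No. 3, 251–258 (1978).
5. Vaarmann, O., Solution of nonlinear least squares problems by Levenberg–Marquardt type methods, ENSV TA Toimet., Füüs. Matem., **38**, No. 2, 146–153 (1989).
6. Dan, H., Yamashita, N., Fukushima, M., Convergence properties of the inexact Levenberg-Marquardt method under local error bound conditions, Optim. Methods Softw., **17**, 605–626 (2002).
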